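# THE PRICE OF A MODEL-ONLY SERVER: MEMORY–RECOVERY TRADE-OFFS FOR FEDERATED METHODS THAT REST AT THE OPTIMUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

TRUSS corrects client drift and participation bias while its server stores only the model. Its guarantee requires the client memories to average to that model, and one lost upload can break this identity permanently. We study the cost of dropping the requirement when each of $N$ clients is active independently with probability $\delta$. Any algorithm with a model-only server that satisfies a noiseless $O(1/R)$ bound of TRUSS's form from every initialization needs a constant $\Omega(\delta^{-N})$. With a second server vector, $O(\delta^{-1}\log N)$ suffices.

We then consider differentiable protocols whose $k$ server vectors stay fixed at the optimum, and whose client memories there depend only on the client's objective and the server state. Some arbitrarily small single-client fault persists for $\Omega(\delta^{-N/k})$ rounds. For a small random fault, at most a fraction $k\log(eT)/(N\log(1/\delta))$ of the squared error is repaired in $T$ rounds. An audited variant of TRUSS attains the time $\delta^{-N/k}$ when $k$ divides $N$, and converges on smooth non-convex problems from any initialization. If clients may store one another's data and the whole state rests, the optimal recovery time on quadratics is $\Theta(N/(k\log(N/k)))$, for fixed $\delta<1$ and $2\le k\le N/\log^3N$.

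## 1 INTRODUCTION

Federated methods that tolerate arbitrary heterogeneity must represent clients who are absent. MIFA does so with a table at the server, one vector per client (Gu et al., 2021). SCAFFOLD and FedSUM leave the entries with the clients and maintain only their aggregate (Karimireddy et al., 2020; You and Pu, 2025). TRUSS merges that aggregate into the model, reducing server storage to one vector (Anonymous, 2027).

The saving relies on an identity. The TRUSS model $x$ must equal the average of the client memories $m_i$. The updates conserve the difference between the two, so they never correct a violation. Indeed, with exact gradients, every point $x$ is a fixed point of TRUSS when $m_i=x-h\nabla f_i(x)$, where $h$ is the effective step size. Lost uploads, erased memories and inconsistent warm starts all fall outside its theorem.

We ask whether a better method with the same storage could dispense with the identity. For a guarantee of the same form, the price is exponential in $N$. We also determine how that price falls as the server stores more. Table 1 summarizes the results.

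Table 1: Recovery on quadratics with exact gradients and participation probability $\delta<1$.

| Method or class | Server vectors | Server rests | Local clients | Recovery rounds |
|---|---|---|---|---|
| TRUSS | 1 | ✓ | ✓ | never |
| Best protocol | 1 | ✓ | ✓ | $\Theta(\delta^{-N})$ |
| Best differentiable protocol[a] | $k$ | ✓ | ✓ | $\Theta(\delta^{-N/k})$ |
| Best differentiable protocol[b] | $k$ | ✓ | × | $\Theta(N/(k\log(N/k)))$ |
| Repeated full aggregation | 2 | × | ✓ | $O(\delta^{-1}\log N)$ |

"Rests" and "local" are defined in Assumption 2. [a] For $k$ dividing $N$. [b] For fixed $\delta$ and $2\le k\le N/\log^3N$, with rest and recovery required of the whole state.

**Contributions.**

- **An exponential gap between one and two server vectors.** For a model-only server, removing the initialization condition from the TRUSS bound forces a constant of order $\delta^{-N}$, whatever the update rules (Theorem 1, Corollary 1).
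- **A memory–recovery trade-off.** For differentiable resting protocols with local clients, we bound recovery from worst-case and random small faults under unequal, time-varying probabilities (Theorem 2). Communication, local computation and the size of client memory are unrestricted.
- **A matching algorithm.** Audited TRUSS attains the worst-case trade-off under uniform participation when $k$ divides $N$. It keeps one vector per client, one vector in each direction, and the leading stochastic term of TRUSS (Proposition 1, Theorem 3).
- **The limit of moving storage to clients.** Without locality, differentiable protocols whose whole state rests still need nearly $N/k$ rounds at fixed $\delta$ (Theorem 4).

## 2 RELATED WORK

**Stored updates and lost messages.** With one local step, the TRUSS recursion has the form of Finito/MISO (Defazio et al., 2014; Mairal, 2015). Our potential in Appendix A.5 is an elementary version of the envelope used for these methods by Latafat et al. (2022). On networks, Hadjicostis et al. (2016) tolerate packet loss by storing running sums for each neighbor. Donato Ridgley et al. (2021) give self-healing optimization methods that converge from arbitrary states, with per-neighbor memory to handle losses. At a server, per-neighbor memory means $N$ vectors. We know of no earlier lower bound on how much of it is needed under random participation.

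**Memory lower bounds.** Recovery from an arbitrary state is self-stabilization (Dijkstra, 1974). Our resting condition adapts the silence condition of Dolev et al. (1999). Our basic indistinguishability step follows their approach and that of proof-labeling schemes (Korman et al., 2010). Ryu (2020) and Malitsky and Tam (2023) bound the total state of frugal splitting methods. Those results do not address how recovery time depends on random simultaneous attendance.

**Random spans of subspaces.** Lemma A.2 combines two known ideas. One is the choice of an extremal subspace, as in Brascamp–Lieb theory (Bennett et al., 2008). The other is the decay of rank deficiency under random sampling (Karger, 1998; Călinescu et al., 2009). Its derivative identity also underlies the area theorem for erasure codes (Ashikhmin et al., 2004). The group sums in our algorithm resemble local parity checks (Gopalan et al., 2012).

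## 3 PROBLEM SETUP

The objective is $f=N^{-1}\sum_i f_i$ on $\mathbb R^d$, with $N\ge2$ and infimum $f_{\inf}>-\infty$. Each $f_i$ is $\beta$-smooth. Stochastic gradients are unbiased, have variance at most $\sigma^2$, and use fresh samples independent of participation. Write $\overline G_R=R^{-1}\sum_{r<R}\mathbb E\|\nabla f(x^r)\|^2$.

**Assumption 1** (Participation). Client $i$ belongs to the active set $\mathcal S^r$ with deterministic probability $p_i^r\in[\delta,\delta_{\max}]$, where $\delta>0$, independently across clients and rounds.

**The TRUSS guarantee.** Let $\theta=\delta_{\max}/\delta-1$ and $\Lambda=3+6\sqrt\theta+3\sqrt{\theta/\delta_{\max}}$. For $K$ local steps, suppose
$$\eta_g\ge\delta,\qquad 0<h=K\eta_g\eta_\ell\le\delta^2/(200\beta\Lambda).\tag{3.1}$$
Define
$$F_0=f(x^0)-f_{\inf},\qquad t_i^0=\frac{x^0-m_i^0}{h}-\nabla f_i(x^0)+\nabla f(x^0),\qquad \mathcal E_0=\frac1N\sum_i\|t_i^0\|^2.$$
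Theorem 1 of Anonymous (2027) states that, **if $x^0=N^{-1}\sum_i m_i^0$**, TRUSS satisfies
$$\overline G_R\le\frac{3F_0}{\delta hR}+\frac{2\beta h}{\delta R}\Big(\theta+\frac{16\Lambda}{\delta}\Big)\mathcal E_0+\mathcal N,\qquad 
\mathcal N=\frac{4\beta h\Lambda\delta_{\max}\sigma^2}{N\delta K}\Big(1+\frac{45\beta h\delta_{\max}N}{\Lambda\delta\eta_g^2}\Big).\tag{3.2}$$

**Test family.** All lower bounds use exact gradients and
$$f_i(x)=\tfrac\beta2\|x-c_i\|^2,\qquad c=(c_1,\dots,c_N)\in(\mathbb R^d)^N.\tag{3.3}$$
The minimizer is the mean $\bar c$.

**Protocols.** Between rounds the server stores $s\in\mathbb R^M$, which determines the model $x=X(s)$. Set $k=M/d$. Client memories have any finite dimension. In a round, each active client reads $s$ and computes a new memory and an upload from $(m_i,s,c_i)$. The server then computes its new state from $s$ and the individual uploads. Inactive clients keep their memories.

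Every update may also depend on the *record*, which consists of an independent random seed and all active sets so far. The record is free and incorruptible. Thus the lower bounds allow clocks, identifiers, inactivity counters and knowledge of the probabilities.

**Assumption 2** (Resting server, local clients). There are maps $s_\star$ and $\mu_1,\dots,\mu_N$, with $X(s_\star(c))=\bar c$, such that the run on instance $c$ from
$$s^0=s_\star(c),\qquad m_i^0=\mu_i(c_i,s^0)$$
has $s^r=s^0$ for every round and record.

TRUSS satisfies this with $\mu_i=x-h\nabla f_i(x)$. SCAFFOLD and FedSUM satisfy it with $\mu_i=\nabla f_i(x)$ and a zero aggregate. MIFA with $K=1$ satisfies it with the table of optimal gradients.

**Faults.** Let $c^{j,v}$ have $c_j=Nv$ and all other centers zero. The *stale state* $(j,v)$ is
$$s^0=s_\star(c^{j,v}),\qquad m_i^0=\mu_i(0,s^0),\tag{3.4}$$
run on the instance $c=0$. Its model is $v$, while the minimizer is $0$. The server holds an outdated contribution from one client. In TRUSS with $K=1$, this happens when that client's data change and its next upload is lost.

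For a unit vector $v$, define the *retention*
$$\varrho_T(j,v)=\liminf_{\epsilon\downarrow0}\epsilon^{-2}\,\mathbb E\|x^T\|^2,$$
where the run starts from the stale state $(j,\epsilon v)$. For protocols that are affine on (3.3), including those just listed, the ratio does not depend on $\epsilon$.

## 4 AUDITED TRUSS ALGORITHM

Algorithm 1 keeps one sum for each of $k$ groups. When a whole group is present, its members upload their memories in place of their increments.

**Algorithm 1** Audited TRUSS

1. Partition the clients into groups $\mathcal G_1,\dots,\mathcal G_k$ of size at most $n=\lceil N/k\rceil$. Start from arbitrary server vectors $s_g$ and memories $m_i$.
2. In each round, send $x=N^{-1}\sum_gs_g$ to each active client, with one bit saying whether its whole group is active.
3. Each active client sets $y_i\leftarrow x$ and $d_i\leftarrow(m_i-x)/h$. It takes $K$ steps $y_i\leftarrow y_i-\eta_\ell(g_i(y_i)+d_i)$ with fresh stochastic gradients $g_i$.
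4. It adds $\eta_g(y_i-x)$ to $m_i$. It uploads the new $m_i$ if the bit is set, and the increment otherwise.
5. For each fully active group, the server replaces $s_g$ by the sum of its uploads. For every other group, it adds the uploads to $s_g$.

**Mismatch.** The vector $s_g-\sum_{i\in\mathcal G_g}m_i$ is constant until group $g$ is first fully active, and zero afterwards. Once every mismatch is zero, the iterates are exactly those of TRUSS.

**Partial audits.** If $n$ divides $N$, one may audit only $\ell$ coordinates in groups of size $n$ and run ordinary TRUSS on the rest. The server then stores $M=d+\ell(N/n-1)$ numbers.

## 5 RECOVERY WITH LIMITED SERVER MEMORY

### 5.1 ABSENT CLIENTS CAN EXPLAIN A WRONG STATE

Suppose some choice of the absent clients' objectives would make the server state correct. The active clients and the server cannot distinguish that instance from the true one. A resting protocol must therefore leave the state unchanged.

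When the server stores only the model, one absent client can explain any error. Nothing moves until all $N$ clients attend the same round.

### 5.2 CODING GIVES LITTLE ADVANTAGE OVER GROUPING

A larger server could store overlapping sums or mix coordinates. Let $H_j=\partial s_\star/\partial c_j$. To first order, the fault $(j,v)$ is invisible in round $r$ whenever
$$H_jv\in\sum_{i\notin\mathcal S^r}\operatorname{im}H_i.\tag{5.1}$$
These are $N$ subspaces of dimension $d$ inside a space of dimension $kd$, so they must overlap heavily. The overlap can be uneven, however, and different rounds can expose different directions.

Lemma A.2 selects an extremal family of subspaces on which the overlap is uniformly large. Under uniform participation, one round exposes an expected fraction at most $e\delta^{N/k}$ of that family. Plain grouping already exposes a fraction $\delta^{N/k}$.

## 6 RECOVERY GUARANTEES

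With exact gradients, (3.2) has the form $\overline G_R\le A(\beta F_0+\mathcal E_0)/R$. Our first result needs neither Assumption 2 nor any regularity of the updates.

**Theorem 1** (Model-only server). *Let $p_i^r=\delta$, and fix $h>0$ and $R\ge1$. Consider a protocol whose server state is the model. Each client starts with a vector $m_i^0\in\mathbb R^d$, and any further memory starts at a fixed value. Suppose*
$$\overline G_R\le A(\beta F_0+\mathcal E_0)/R\tag{6.1}$$
*on every instance (3.3) and for every $(x^0,m_1^0,\dots,m_N^0)$. Then $A\ge\frac25\min\{R,\delta^{-N}\}$.*

For general participation, put
$$a_i=-\log\sup_rp_i^r,\qquad L=\sum_ia_i,\qquad\Gamma=e^{L/k},$$
and assume $L>0$. Uniform participation gives $L=N\log(1/\delta)$ and $\Gamma=\delta^{-N/k}$. We call a protocol *differentiable* if $X$, its resting maps, and its updates for each record are differentiable.

**Theorem 2** (Memory–recovery trade-off). *Under Assumptions 1 and 2, the following hold for all $T,R\ge1$.*

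*(a) For a differentiable protocol, some $(j,v)$ has $\varrho_T(j,v)\ge1-eT/\Gamma$. Some $(j,v)$ also has*
$$\frac1R\sum_{r<R}\varrho_r(j,v)\ge\frac12\min\Big\{1,\frac{\Gamma}{eR}\Big\}.$$

*(b) For a differentiable protocol, draw $j$ with probability $a_j/L$ and $v$ uniformly from the unit sphere. Then*
$$\mathbb E\varrho_T(j,v)\ge1-\frac{k\log(eT)}{L}.\tag{6.2}$$
*Moreover, for every $1\le w<L/k$,*
$$\mathbb E\varrho_T(j,v)\ge\frac{L-kw}{L-w}\big(1-Te^{1-w}\big).\tag{6.3}$$

*(c) Suppose $s_\star$ is affine, with arbitrary and possibly discontinuous updates. There are $j$ and $v\ne0$ such that, from the stale state $(j,\epsilon v)$ with any $\epsilon>0$, the server state stays fixed for $T$ rounds with probability at least $1-TM/\Gamma$.*

**Proposition 1** (Attainment). *Let $p_i^r=\delta$, $K=1$ and $h=1/\beta$, and let $n$ divide $N$. On (3.3), Algorithm 1 with $k=N/n$ satisfies Assumption 2 and has $\varrho_T(j,v)=(1-\delta^{N/k})^T$ for every fault. With partial audits and $n<N$, a random fault has*
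$$\mathbb E\varrho_T(j,v)\le\frac{N-kn}{N-n}+(1-\delta^n)^T,\qquad k=M/d.\tag{6.4}$$

**Remark (Sharp fraction).** For $k<N/n$, take $T=\lceil\delta^{-n-u}\rceil$ and $w=(n+2u)\log(1/\delta)$. As $\delta\to0$ and then $u\downarrow0$, both (6.3) and (6.4) tend to $(N-kn)/(N-n)$.

For general objectives, let $\bar m=N^{-1}\sum_im_i$ and define
$$F_0'=f(\bar m^0)-f_{\inf},\quad 
\mathcal E_0'=\frac1N\sum_i\Big\|\frac{\bar m^0-m_i^0}{h}-\nabla f_i(\bar m^0)\Big\|^2,\quad
\mathcal M=\frac1{Nh}\sum_g\Big\|s_g^0-\sum_{i\in\mathcal G_g}m_i^0\Big\|.$$

**Theorem 3** (Convergence from any initialization). *Under Assumption 1 and (3.1), for $\beta$-smooth and possibly non-convex clients, Algorithm 1 satisfies*
$$\overline G_R\le\frac{8F_0'}{\delta hR}+\frac{4\mathcal E_0'}{\delta R}
+\frac{25(1+\theta)\,\delta^{-\lceil N/k\rceil}}{R}\Big(\mathcal M^2+(2+\log k)\frac{\sigma^2}{K}\Big)+\mathcal N.$$

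The term $\mathcal N$ is unchanged from (3.2). Recovery enters only through the coefficient of $1/R$.

**Corollary 1** (One server vector versus two). *Let $p_i^r=\delta$, $N\ge3$ and $h=\delta^2/(600\beta)$, with exact gradients. Require (6.1) for all $\beta$-smooth clients, initializations and horizons. With a model-only server, the smallest achievable $A$ is $\Theta(\delta^{-N})$, with absolute constants. With two server vectors, $A\le2(2+\log N)/\delta$ is achievable.*

Finally, we remove locality, so that clients may store information about one another.

**Theorem 4** (Arbitrary client contents). *Consider differentiable protocols with a resting state $(s_\star(c),m_{1\star}(c),\dots,m_{N\star}(c))$ that every round fixes on instance $c$, where $X(s_\star(c))=\bar c$.*

*(a) Under Assumption 1, suppose $T\ge1$ and $(T+1)k\log(2eT)\le L$. With probability at least $1/2$, the Jacobian of the first $T$ rounds at the resting state has eigenvalue $1$. On that event the $T$-round map is not a local contraction in any norm.*

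*(b) Fix $p_i^r=\delta<1$. For large $N$ and integer $2\le k\le N/\log^3N$, one such protocol stores at most one vector per client and, on (3.3), maps every initial state to the resting state in $O_\delta(N/(k\log(N/k)))$ expected rounds.*

**Remark (Scope).** Exact rest is essential. The two-vector method in Corollary 1 escapes Theorem 2 because its accumulator never settles. Restarting TRUSS also restores consistency, but it disturbs an already optimal model when clients are heterogeneous, so it violates (6.1). Theorem 2 does not cover discontinuous protocols with nonlinear or secretly keyed checksums.

## 7 NUMERICAL ILLUSTRATION

The following values are computed from the theorems. The uniform-participation experiments of Anonymous (2027) use $N=10$ and $\delta=0.3$. A faulty group in Algorithm 1 then waits on average about 169,000 rounds for an audit when $k=1$. The wait is 412 rounds when $k=2$ and 11 rounds when $k=5$.

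For $N=1000$, $\delta=0.3$ and $k=2$, inequality (6.2) shows that the protocols it covers repair less than 2.5% of a small random fault's squared error in a million rounds.

## 8 CONCLUSION

With a model-only server, the initialization condition of TRUSS can be removed from a bound of the same form only at a cost of order $\delta^{-N}$. For differentiable resting protocols with local clients, $k$ server vectors reduce the recovery time to $\delta^{-N/k}$. At fixed $\delta<1$, recovery in time polynomial in $N$ therefore needs $\Omega(N/\log N)$ vectors. It remains open whether the trade-off holds for arbitrary encodings measured in bits, and how it changes when rest is only approximate.

## A RECOVERY ANALYSIS

The lower bounds are proved from first principles. Theorem 3, and through it the one-vector upper bound in Corollary 1, uses the quoted result (3.2).

### A.1 INDISTINGUISHABLE RUNS

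**Lemma A.1** (Frozen server). *Under Assumption 2, run on $c=0$ from a server state $s^0$ and memories $\mu_i(0,s^0)$. Suppose that for each $t\le T$ some instance $c^t$ satisfies $s_\star(c^t)=s^0$ and $c_i^t=0$ for all $i\in\mathcal S^t$. Then $s^t=s^0$ for all $t\le T$.*

*Proof.* Assume the claim through round $t-1$. Compare with the resting run on $c^t$ under the same record. In both runs, each client in $\mathcal S^t$ has the same objective and initial memory, and has only ever read $s^0$. Its memory and its upload in round $t$ are therefore the same. The server has identical inputs in the two runs, and it returns $s^0$ in the resting run. □

*Proof of Theorem 1.* Set $\mu_i(c_i,x)=x-h\beta(x-c_i)$. With $m_i^0=\mu_i(c_i,x^0)$ we have $t_i^0=\nabla f(x^0)$, so
$$\beta F_0+\mathcal E_0=\tfrac32\|\nabla f(x^0)\|^2.$$
Fix $x^0=v\ne0$. On each of the $N$ instances $c^{j,v}$ this quantity is zero. By (6.1), those runs almost surely keep the model at $v$ through round $R-1$.

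Now run on $c=0$. Whenever some client $j$ is absent, $c^{j,v}$ serves as the comparison instance in the proof of Lemma A.1. Hence $\mathbb P(x^r=v)\ge(1-\delta^N)^r$ for $r<R$. Applying (6.1) gives
$$\tfrac32A\ge\sum_{r<R}(1-\delta^N)^r\ge\delta^{-N}\big(1-e^{-R\delta^N}\big)\ge(1-e^{-1})\min\{R,\delta^{-N}\}.$$
Finally, $\frac23(1-e^{-1})>\frac25$. □

### A.2 DIRECTIONS HIDDEN BY RANDOM ABSENCES

**Lemma A.2** (Hidden subspaces). *Let $H_1,\dots,H_N$ be injective linear maps from $\mathbb R^d$ into a space of dimension at most $kd$. Let $0<w\le L/k$. There are deterministic subspaces $W_j\subseteq\mathbb R^d$, independent of $T$, with the following properties. Write*
$$D=\sum_ja_j\dim W_j,\qquad\nu=\dim\sum_jH_jW_j,$$
*and let $Z_j^T$ consist of the $v\in W_j$ satisfying (5.1) in every round $r\le T$. Under Assumption 1:*

1. *$0<D\le L\nu$ and $D-w\nu\ge d(L-kw)\ge0$.*
2. *If $w\ge1$, then $\mathbb E\sum_ja_j\dim Z_j^T\ge D-Tw\nu e^{1-w}\ge D(1-Te^{1-w})$.*
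3. *With probability at least $1-T\nu e^{-w}$, $Z_j^T=W_j$ for all $j$.*

*Proof.* **Choose an extremal family.** Over all tuples of subspaces, maximize
$$\Psi(W)=\sum_ja_j\dim W_j-w\dim\sum_jH_jW_j.$$
The maximum exists because $\Psi$ takes finitely many values. The tuple $W_j=\mathbb R^d$ has value at least $d(L-kw)\ge0$. If the maximum is zero, choose that tuple. In either case $D>0$. Injectivity gives $\dim W_j\le\nu$, so $D\le L\nu$. This proves the first claim.

**Use maximality.** For a set $B$ of clients, define
$$U(B)=\sum_{i\in B}H_iW_i,\qquad\phi(B)=\nu-\dim U(B),\qquad W_j(B)=W_j\cap H_j^{-1}U(B).$$
Rank–nullity, applied to $H_j$ on $W_j$ modulo $U(B)$, gives
$$\gamma(B):=\sum_ja_j\big(\dim W_j-\dim W_j(B)\big)=\sum_ja_j\big(\phi(B)-\phi(B\cup\{j\})\big).\tag{A.1}$$
Both $\phi$ and $\gamma$ are nonnegative and nonincreasing in $B$. Since $\sum_jH_jW_j(B)\subseteq U(B)$, maximality yields
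$$D-w\nu\ge\Psi(W(B))\ge D-\gamma(B)-w(\nu-\phi(B)).$$
Thus $\gamma(B)\ge w\phi(B)$.

**Generate absences in continuous time.** Give client $j$ an independent exponential clock of rate $a_j$. Let $B_t$ contain the clients whose clocks have rung by time $t$. By (A.1),
$$\frac d{dt}\mathbb E\phi(B_t)=-\mathbb E\gamma(B_t)\le-w\,\mathbb E\phi(B_t),$$
so $\mathbb E\phi(B_t)\le\nu e^{-wt}$. If $w\ge1$, monotonicity of $\gamma$ gives
$$\frac1w\mathbb E\gamma(B_1)\le\int_{1-1/w}^1\mathbb E\gamma(B_t)\,dt\le\mathbb E\phi(B_{1-1/w})\le\nu e^{1-w}.$$

**Sum over rounds.** The absent set $A^r$ contains each $j$ independently with probability $1-p_j^r\ge1-e^{-a_j}$. It can therefore be coupled to contain $B_1$. Consequently,
$$\mathbb E\phi(A^r)\le\nu e^{-w},\qquad\text{and for }w\ge1,\quad\mathbb E\gamma(A^r)\le w\nu e^{1-w}.$$
We have $Z_j^T\supseteq\bigcap_{r\le T}W_j(A^r)$. Subadditivity of codimension and $w\nu\le D$ prove the second claim. If $\phi(A^r)=0$, then $W_j(A^r)=W_j$ for all $j$. Since $\phi$ is integer-valued, Markov's inequality and a union bound prove the third. □

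### A.3 THE MEMORY–RECOVERY TRADE-OFF

*Proof of Theorem 2.* **Linearize.** For (a) and (b), differentiate all maps along the resting run for $c=0$. Differentiating the identities in Assumption 2 shows that the resulting linear protocol also satisfies that assumption. Let $H_j=\partial s_\star/\partial c_j(0)$. The identity $X(s_\star(c))=\bar c$ gives $X'H_j=I/N$. Hence $H_j$ is injective and $k\ge1$.

For each record, the run from the stale state $(j,\epsilon v)$ satisfies $x^T=\epsilon P_j^Tv+o(\epsilon)$ for a matrix $P_j^T$, where the superscript denotes the round. Fatou's lemma gives
$$\varrho_T(j,v)\ge\mathbb E\|P_j^Tv\|^2.$$
If $v\in Z_j^T$, then for each $t\le T$ we can write $NH_jv=\sum_{i\notin\mathcal S^t}H_ic_i^t$. Lemma A.1, applied to the linear protocol, gives $P_j^Tv=v$. The Frobenius norm is independent of the orthonormal basis, so any orthonormal basis $(v_{jl})_l$ of $W_j$ satisfies
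$$\|P_j^T\|_F^2\ge\sum_l\|P_j^Tv_{jl}\|^2\ge\dim Z_j^T.\tag{A.2}$$

**Worst-case faults.** If $\Gamma<e$, part (a) follows from $\varrho_0=1$ and $\varrho_r\ge0$. Otherwise take $w=L/k$ and fix the bases. Choose $(j,v_{jl})$ with probability $a_j/D$. By (A.2) and Lemma A.2, the mean retention in every round $r$ is at least $(1-er/\Gamma)_+$. This proves the first assertion. The second follows from
$$\sum_{r<R}(1-er/\Gamma)_+\ge\int_0^R(1-et/\Gamma)_+\,dt\ge\tfrac12\min\{R,\Gamma/e\}.$$

**Random faults.** Averaging over the sphere and over $j$ gives
$$\mathbb E\varrho_T\ge\frac1{dL}\sum_ja_j\mathbb E\|P_j^T\|_F^2\ge\frac{D-Tw\nu e^{1-w}}{dL}.$$
If $\log(eT)>L/k$, then (6.2) is trivial. Otherwise choose $w=\log(eT)$. The numerator becomes $D-w\nu\ge d(L-kw)$, proving (6.2).

For (6.3), the inequality $\nu\ge D/L$ gives $D(1-w/L)\ge d(L-kw)$. Combine this with the lower bound $D(1-Te^{1-w})$ on the numerator. If that last factor is negative, the claim is trivial.

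**Discontinuous updates.** In (c), let $H_j$ be the blocks of the linear part of $s_\star$. They are injective because $s_\star(c)$ determines $\bar c$. Take $w=L/k$ and a nonzero $v$ in some $W_j$. On the event in Lemma A.2(3), the comparison instances exist exactly, for every $\epsilon$. Lemma A.1 then applies to the protocol itself, and $\nu\le M$ finishes the proof. □

### A.4 ATTAINMENT ON THE TEST FAMILY

*Proof of Proposition 1.* With $K=1$ and $h=1/\beta$, an active client's new memory is $c_i$. Assumption 2 holds with $\mu_i=c_i$ and with $s_\star$ listing the stored sums of centers.

From a stale state, every increment is zero. The audited coordinates of the error vanish when the group of $j$ is first fully active, which has probability $\delta^n$ per round. The other coordinates never change. This proves the first claim. For a random direction, the mean retention is
$$1-\frac\ell d+\frac\ell d(1-\delta^n)^T.$$
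Substituting $\ell/d=(k-1)n/(N-n)$ gives (6.4). □

### A.5 NON-CONVEX CONVERGENCE

Suppressing the round index, define
$$\mathcal T_i(y)=y-h\nabla f_i(y),\qquad e_i=\mathcal T_i(\bar m)-m_i,\qquad\mathcal D=\frac1N\sum_i\|e_i\|^2,$$
$$V=h\big(f(\bar m)-f_{\inf}\big)+\tfrac12\mathcal D,\qquad Q=\|x-\bar m\|^2+h^2\sigma^2/K.$$
Condition (3.1) gives $\beta h\le\delta^2/600$ and $\beta K\eta_\ell\le1/600$.

**Lemma A.3** (Descent before recovery). *Conditionally on the past, one round satisfies*
$$\mathbb EV^+\le V-\tfrac\delta4\mathcal D+3\delta_{\max}Q.$$

*Proof.* **Refresh one client.** For an active client, let $Y$ be the largest mean squared distance of a local iterate from $x$. Split the accumulated steps into the initial direction, the noise, and the gradient changes. This gives
$$Y\le3(K\eta_\ell)^2\big(\|\nabla f_i(x)+d_i\|^2+\sigma^2/K+\beta^2Y\big).$$
Therefore $\beta^2Y\le10^{-4}(\|\nabla f_i(x)+d_i\|^2+\sigma^2/K)$. Also,
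$$h\|\nabla f_i(x)+d_i\|=\|\mathcal T_i(x)-m_i\|\le\|e_i\|+(1+\beta h)\|x-\bar m\|.$$
The new memory is $x-h\bar g_i$, where $\bar g_i$ averages the $K$ stochastic gradients. Hence
$$\mathbb E\|\mathcal T_i(\bar m)-m_i^+\|^2\le3\big[(1+\beta h)^2\|x-\bar m\|^2+h^2\beta^2Y+h^2\sigma^2/K\big]\le\tfrac14\|e_i\|^2+4Q.$$
For all clients put $e_i'=\mathcal T_i(\bar m)-m_i^+$ and $\mathcal D'=N^{-1}\sum_i\|e_i'\|^2$. Averaging over participation gives
$$\mathbb E\mathcal D'\le(1-\tfrac34\delta)\mathcal D+4\delta_{\max}Q.\tag{A.3}$$

**Move the average.** Let $\Delta=\bar m^+-\bar m$. Then $N^{-1}\sum_ie_i'=-h\nabla f(\bar m)-\Delta$, and $e_i^+$ differs from $e_i'+\Delta$ by at most $\beta h\|\Delta\|$. Expanding the squares,
$$\tfrac12\mathcal D^+\le\tfrac12\mathcal D'-h\langle\nabla f(\bar m),\Delta\rangle-\tfrac12\|\Delta\|^2+\beta h\|\Delta\|\big(\sqrt{\mathcal D'}+\|\Delta\|\big)+\tfrac12(\beta h)^2\|\Delta\|^2.$$
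Add the smoothness bound for $hf(\bar m^+)$, which cancels the inner product. Use $\beta h\|\Delta\|\sqrt{\mathcal D'}\le\frac14\|\Delta\|^2+(\beta h)^2\mathcal D'$. The total coefficient of $\|\Delta\|^2$ is negative, and $(\beta h)^2\le\delta/8$. Thus
$$V^+\le h\big(f(\bar m)-f_{\inf}\big)+\big(\tfrac12+\tfrac\delta8\big)\mathcal D'.$$
Substituting (A.3) proves the claim. □

*Proof of Theorem 3.* **Bound the waiting cost.** Let $\tau_g$ be the first audit of group $g$, and let $\tau=\max_g\tau_g$. Since $\mathbb P(\tau_g>r)\le(1-\delta^n)^r$,
$$\mathbb E\tau_g\le\delta^{-n},\qquad\mathbb E\tau\le\sum_{r\ge0}\min\{1,k(1-\delta^n)^r\}\le(2+\log k)\delta^{-n}.\tag{A.4}$$
Write $\varepsilon_g$ for the initial mismatch of group $g$. Cauchy–Schwarz gives
$$\|x^r-\bar m^r\|^2\le\frac{h\mathcal M}{N}\sum_g\|\varepsilon_g\|\mathbf 1_{\{\tau_g>r\}}.$$
Consequently,
$$\mathcal Q:=\mathbb E\sum_{r<\tau}Q_r\le h^2\delta^{-n}\big(\mathcal M^2+(2+\log k)\sigma^2/K\big).$$

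**Sum until recovery.** For the stopping time $\tau'=\min\{\tau,R\}$, Lemma A.3 gives
$$\mathbb EV_{\tau'}+\frac\delta4\mathbb E\sum_{r<\tau'}\mathcal D_r\le V_0+3\delta_{\max}\mathcal Q.\tag{A.5}$$
Since the $e_i$ average to $-h\nabla f(\bar m)$, we also have $h^2\|\nabla f(x^r)\|^2\le2\mathcal D_r+Q_r$.

**Continue with TRUSS.** On $\{\tau<R\}$, condition on the history through round $\tau$ and apply (3.2). The tracking energy at that time is at most $\mathcal D_\tau/h^2$, because $ht_i$ equals $e_i$ minus its client average. After multiplying by the remaining horizon, its coefficient is at most $(\delta\theta+16\Lambda)/(100\Lambda)\le1$. The remaining expected squared gradients therefore sum to at most $3V_\tau/(\delta h^2)+R\mathcal N$.

Adding both parts and using (A.5),
$$R\overline G_R\le\frac{8(V_0+3\delta_{\max}\mathcal Q)}{\delta h^2}+\frac{\mathcal Q}{h^2}+R\mathcal N.$$
Substitute $V_0=hF_0'+h^2\mathcal E_0'/2$ and $\delta_{\max}/\delta=1+\theta$. □

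*Proof of Corollary 1.* Theorem 1 gives the lower bound. For the upper bound, run Algorithm 1 with $k=1$ and $\eta_g=1$. Here $(x^0-\bar m^0)/h$ is the average of the $t_i^0$. Jensen's inequality, smoothness and $\|\nabla f(x^0)\|^2\le2\beta F_0$ give
$$\mathcal M^2\le\mathcal E_0,\qquad F_0'\le2F_0+\beta h^2\mathcal E_0,\qquad\mathcal E_0'\le3\mathcal E_0+6\beta F_0.$$
Theorem 3 yields $A=O(\delta^{-3}+\delta^{-N})=O(\delta^{-N})$.

With two vectors, clear an accumulator, hold the model fixed, and add each client's gradient once. Then take a gradient step of size $1/\beta$ and repeat. The successive models are those of gradient descent, so their squared gradient norms sum to at most $2\beta F_0$. As in (A.4), each is held for at most $(2+\log N)/\delta$ rounds in expectation. □

### A.6 CLIENTS THAT STORE ONE ANOTHER'S DATA

*Proof of Theorem 4(a).* Linearize at the resting state, so that all maps are linear and the true instance is $c=0$. Define
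$$\mathcal F_i=\{m_{i\star}(c):s_\star(c)=0,\ c_i=0\},\qquad\mathcal F=\bigoplus_i\mathcal F_i.$$
These are the memory directions not determined by a client's own data and the server state.

**Case $\dim\mathcal F>TM$.** By the resting property, a client with center zero and memory in $\mathcal F_i$ keeps that memory when it reads $s=0$. For each round $t\le T$, the server state produced from $(0,m)$ is a linear function of $m\in\mathcal F$ with values in $\mathbb R^M$. These $T$ maps have a common nonzero kernel vector. All $T$ rounds fix the corresponding state.

**Case $\dim\mathcal F\le TM$.** Let $\Pi_i$ project onto $\mathcal F_i$, and set
$$z(c)=\big(s_\star(c),(\Pi_im_{i\star}(c))_i\big).$$
This map takes values in a space of dimension at most $(T+1)kd$. Its blocks $H_j$ are injective. Moreover,
$$z(c)=0\ \text{ and }\ c_i=0\quad\Longrightarrow\quad m_{i\star}(c)=0,\tag{A.6}$$
because $m_{i\star}(c)$ then lies in $\mathcal F_i$ and has zero projection onto it.

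Apply Lemma A.2 with $(T+1)k$ in place of $k$ and $w=\log(2eT)$. The variable $\sum_ja_j\dim Z_j^T$ is at most $D$ and has mean at least $D/2$. With probability at least $1/2$, some $Z_j^T$ therefore contains a vector $v\ne0$.

On this event, for each $t\le T$ choose $c^t$ vanishing on $\mathcal S^t$ with $z(c^t)=H_jv$. Give the server the common value $s_\star(c^t)$. Give client $i$ the value $m_{i\star}(c^t)$ for any round $t$ in which it is active, or zero if there is none. By (A.6), this does not depend on the choice of $t$.

In round $t$, the server and all active clients agree with the resting state of $c^t$, so the state is fixed. It is nonzero because its model component is $v/N$. □

*Proof of Theorem 4(b).* **Store a summation tree at the clients.** Let $n=\max\{2,\lceil\frac14\log_{1/\delta}(N/k)\rceil\}$. Partition the clients into groups with sizes between $n$ and $2n$. Make the groups the leaves of a balanced binary tree, which has fewer than $2N/n\le N$ nodes.

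Assign each node a distinct client, its keeper, choosing a leaf's keeper within that group. At rest, a keeper stores the sum of the centers below its node. The server stores the model and $k-1$ buffers, which are zero at rest.

**Repair the tree.** Process nodes in order of height, using cycles of two rounds. A leaf is readable when its group is active. An internal node is readable when its keeper and both children's keepers are active.

In the first round, the server selects as many readable unfinished nodes of the current height as its buffers allow. For each, it stores the sum of the node's inputs minus the keeper's value. The inputs are the centers for a leaf and the children's values otherwise. In the second round, each selected keeper who is active adds that correction, finishing its node. The server then clears all buffers.

After the root is finished, the server waits for its keeper and sets the model to that keeper's value divided by $N$. The sweep then repeats. Scheduling depends only on the record, so all updates are linear. They fix the resting state, and one complete sweep maps every state to it.

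**Bound the sweep time.** Nodes of equal height need disjoint sets of clients. Each is therefore readable independently with probability at least $\pi$, where $\pi=\delta^{2n}$ for leaves and $\pi=\delta^3$ otherwise. Suppose $g$ nodes remain and $Y$ of them are readable. With $q=k-1$,
$$\mathbb E\min\{q,Y\}\ge q\big(1-\mathbb Ee^{-Y/q}\big)\ge q\big(1-e^{-(1-1/e)g\pi/q}\big)\ge\tfrac13\min\{q,g\pi\}.$$
Each selected node finishes with probability $\delta$. Hence the potential $\sum_{l=1}^g1/\min\{q,l\pi\}$ falls by at least $\delta/3$ per cycle in expectation. A height with $g$ nodes takes at most
$$\frac3\delta\Big(\frac gq+\frac{1+\log g}{\pi}\Big)$$
cycles in expectation. Summing over the $O(\log N)$ heights gives
$$O_\delta\Big(\frac N{nk}+\sqrt{N/k}\,\log N+\log^2N\Big)$$
rounds. Since $N/k\ge\log^3N$, the last two terms are $O((N/k)^{5/6})$, and the total is $O_\delta(N/(k\log(N/k)))$. □
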